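\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}
\usepackage[margin=2.5cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\gr}{\nabla}
\newcommand{\w}{\bm{w}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gap}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\rms}[1]{\lVert #1 \rVert_{\mathrm{rms}}}
\newcommand{\Rms}[1]{\Big\lVert #1 \Big\rVert_{\mathrm{rms}}}
\newcommand{\FLANP}{\textnormal{\texttt{FLANP}}}
\newcommand{\GATE}{\textnormal{\texttt{FedGATE}}}

\title{\textbf{Straggler-Resilient Federated Learning:\\ A Short Proof of the Accuracy and Speedup Guarantees}}
\author{Claude}
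\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In synchronous \emph{federated learning}, every round lasts as long as its slowest client needs. The \FLANP{} method of Reisizadeh, Tziotis, Hassani, Mokhtari and Pedarsani trains first on the fastest clients and then repeatedly doubles their number. For strongly convex losses with condition number $\kappa$, its guarantee is that $12\kappa\ln 6$ rounds restore statistical accuracy after each doubling. This gives a speedup of order $\log(Ns)$ for $N$ clients with $s$ samples each and exponential computation times. The original proof rests on a general convergence theorem for the solver \GATE{}. We give a short proof that uses no outside convergence result. The main observation is that the gradient tracking variables are centered averages of gradients, so a single scalar inequality bounds the disagreement between clients in all rounds at once. We recover the original constants whenever the smoothness constant satisfies $L\ge 1+\ln\kappa$. For smaller $L$ we multiply the number of local updates by $(1+\ln\kappa)/L$. An example shows that the original statement is false without such a correction, and that this factor is optimal up to an absolute constant.
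\end{abstract}

\section{Introduction}

In federated learning, many clients (nodes) fit one model by exchanging updates with a server, and their data never leave them. The nodes may differ greatly in speed. A server that waits for all of them advances at the pace of the slowest ones, the \emph{stragglers}.

\citet{flanp} proposed \FLANP{} to reduce this delay. The method solves the empirical risk minimization problem of a few fast nodes up to its statistical accuracy, doubles the number of nodes, and continues from the current model. Their Theorem~1 says that, with \GATE{} \citep{fedgate} as the solver, each stage takes $\cO(\kappa)$ rounds of $\cO(s)$ local updates. Their Theorem~2 turns this into a logarithmic gain in wall-clock time. The hard part of their proof is imported: it is Theorem~E.6 of \citet{fedgate}, a bound with six error terms. They estimate the suboptimality, the global gradient and the local gradients at the warm start, and then control the six terms with five restrictions on the stepsize.

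In this paper, we prove these guarantees directly from the update rule. General analyses of gradient tracking follow the model error and the tracking error together, because each enters the recursion for the other. Under the hypotheses of \FLANP{} this coupling can be avoided. A node's tracking variable is its average gradient in the previous round, minus the mean of that quantity over the nodes. Subtracting the mean is an orthogonal projection that removes the population gradient, which is the only large part. The disagreement between nodes can therefore be bounded first, with no information on how close the model is to optimal. After that, a round satisfies the same kind of inequality as one step of stochastic gradient descent (SGD), and we sum it. Our contributions are as follows:
\begin{itemize}
\item We prove the per-stage guarantee from two elementary lemmas and one telescoping sum. The proof needs no potential function for the tracking variables and no gradient estimates at the warm start. It uses two stepsize restrictions in place of five.
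\item We show that the guarantee as printed needs a correction. It holds with the printed parameters if $L\ge1+\ln\kappa$, and it is false if $L<(1+\ln\kappa)/66$. Our version covers all $L$ and $\kappa$.
\item We derive the speedup in a few lines, without estimating harmonic numbers and without requiring $N$ to be a power of two.
\end{itemize}

\paragraph{Related Work.} Warm starts along a geometrically growing sample come from adaptive sample size methods \citep{mokhtari2016,mokhtari2017}. \citet{flanp}, whose arXiv version we refer to throughout, applied them to stragglers, and \citet{tziotis} extended the approach to personalized models. When all nodes take part, \GATE{} has the same recursion as \texttt{SCAFFOLD} with Option~II control variates. The analysis of \citet{scaffold} concerns an averaged iterate and an effective stepsize of at most $1/(81L)$. \citet{dai} treat the last iterate through a joint potential for the model and the control variates, with effective stepsize at most $1/(9L)$. \citet{mangold} study the joint Markov chain under a third-derivative bound, and \citet{tovmasyan} treat Option~I under Hessian similarity. These works do not need our uniform bound on gradient dissimilarity. On the other hand, they do not give the statement required here, which concerns the risk of the last iterate when a server stepsize raises the effective stepsize to $1/(2L)$.

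Several of our tools are borrowed. Measuring local models from their mean is standard for local SGD \citep{stich}, including under uniformly bounded dissimilarity \citep{woodworth}; Lemma~\ref{lem:spread} extends that estimate to the tracking variables. Inequality \eqref{eq:three} is a standard three-point bound, variants of which are used by \citet{scaffold} and \citet{dai}. The moving reference point in our telescoping sum is due to \citet{zamani}, and was developed for smooth and strongly convex stochastic problems by \citet{liu}. Our counterexample perturbs one new coordinate per step, in the manner of \citet{harvey}. Related lower-bound constructions with stochastic gradients appear in \citet{beretta} and \citet{tovmasyan}.

\section{Federated Learning Setup}\label{sec:setup}

We work in the model of \citet{flanp}. Node $i\in\{1,\dots,N\}$ stores samples $z^i_1,\dots,z^i_s$, all drawn independently from one distribution $\mathcal P$. For a loss $\ell(\w,z)$ with $\w\in\mathbb R^d$, the local, collective and population risks are
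\[
L^i(\w)=\frac1s\sum_{j=1}^s\ell(\w,z^i_j),\qquad
L_n(\w)=\frac1n\sum_{i=1}^nL^i(\w),\qquad
F(\w)=\E_{Z\sim\mathcal P}[\ell(\w,Z)].
\]
We write $\w_n^*$ for the minimizer of $L_n$ and $\gap_n(\w)=L_n(\w)-L_n(\w_n^*)$ for the suboptimality.

\medskip\noindent\textbf{Statistical Accuracy.} Let $V_{ns}=c/(ns)$ for a constant $c>0$. The model assumes that, with high probability,
\begin{equation}\label{eq:est}
\sup_{\w}|L_n(\w)-F(\w)|\le V_{ns}.
\end{equation}
We fix a data set on which the high-probability assumptions hold, and take no further expectations over the data. A random model $\w$ \emph{attains the statistical accuracy} of $L_n$ if $\E[\gap_n(\w)]\le V_{ns}$. This is the meaning that \citet{flanp} give to their Theorem~1, both in the discussion after it and in its proof.

\medskip\noindent\textbf{System Heterogeneity Model.} One local update takes time $T_i$ at node $i$, and the nodes are numbered so that $T_1\le\dots\le T_N$. A round of $\tau$ updates on nodes $1,\dots,n$ thus costs $\tau T_n$.

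\section{Adaptive Node Participation Approach}

In this section, we recall the doubling scheme and its solver, and record one simple fact about each.

\subsection{The \FLANP{} Meta-Algorithm}

\FLANP{} starts with $n=n_0$ nodes and replaces $n$ by $\min\{2n,N\}$ after each stage, until a stage with all $N$ nodes has been completed. We denote the set of stage sizes by $\mathcal S$. Each stage starts from the output of the previous one, which is already nearly accurate.

\begin{prop}\label{prop:warm}
Let $m\le n\le 2m$ and suppose \eqref{eq:est} holds for $m$ and $n$. If $\w$ attains the statistical accuracy of $L_m$, then $\E[\gap_n(\w)]\le 8V_{ns}$.
\end{prop}

\subsection{\FLANP{} via \GATE{}}

Algorithm~\ref{alg} describes one stage. A bar always denotes the average over the $n$ participating nodes. The pseudocode of \citet{flanp} ends a stage by a gradient test, whereas their proofs and runtime formulas use a fixed number $R$ of rounds. We analyze that fixed schedule.

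\begin{algorithm}[h]
\textbf{Input:} model $\w^0$, stepsizes $\eta,\gamma$, positive integers $\tau,R$; set $\delta_i^0=0$ for $i=1,\dots,n$\;
\For{$r=0,\dots,R-1$}{
  \For{\textnormal{each node} $i=1,\dots,n$}{
    $\w_i^{0,r}=\w^r$\;
    \For{$k=0,\dots,\tau-1$}{
      draw a stochastic gradient $g_i^{k,r}$ of $L^i$ at $\w_i^{k,r}$\;
      $\w_i^{k+1,r}=\w_i^{k,r}-\eta\,(g_i^{k,r}-\delta_i^r)$\;
    }
    upload $\Delta_i^r=(\w^r-\w_i^{\tau,r})/\eta$\;
  }
  $\w^{r+1}=\w^r-\eta\gamma\bar\Delta^r$, and $\delta_i^{r+1}=\delta_i^r+(\Delta_i^r-\bar\Delta^r)/\tau$ for each $i$\;
}
\textbf{Output:} $\w^R$\;
\caption{A stage of \FLANP{} via \GATE{} with $n$ nodes}\label{alg}
\end{algorithm}

The tracking update preserves $\bar\delta^r=0$. Substituting $\Delta_i^r=\sum_{k<\tau}g_i^{k,r}-\tau\delta_i^r$ therefore gives
\begin{equation}\label{eq:closed}
\delta_i^{r+1}=\frac1\tau\sum_{k<\tau}\big(g_i^{k,r}-\bar g^{k,r}\big),
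\qquad
\w^{r+1}=\w^r-\eta\gamma\sum_{k<\tau}\bar g^{k,r}.
\end{equation}

\section{Theoretical Results}

We first state the guarantee for one stage and then its consequence for the running time. All proofs are in the appendix.

\subsection{Optimization Guarantees}

\begin{assumption}\label{as:loss}
For every $z$, the function $\ell(\cdot,z)$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient. We put $\kappa=L/\mu$.
\end{assumption}

\begin{assumption}\label{as:data}
The bound \eqref{eq:est} holds for the sample sizes considered, and $\sup_{\w}\|\gr L^i(\w)-\gr F(\w)\|\le\sqrt{V_s}$ for every node $i$.
\end{assumption}

\begin{assumption}\label{as:noise}
Given everything before local step $k$ of round $r$, the errors $\xi_i^{k,r}=g_i^{k,r}-\gr L^i(\w_i^{k,r})$ are independent across nodes, have mean zero, and have second moment at most $\sigma^2$, where $\sigma>0$.
\end{assumption}

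These are the hypotheses of \citet{flanp}. The gradient bound is the one-node case of their Assumption~2, which they also apply to each node in their Lemma~1. Assumption~\ref{as:noise} spells out the usual meaning of stochastic gradients with variance at most $\sigma^2$. Define
\[
\beta=\max\Big\{1,\ \frac{1+\ln\kappa}{L}\Big\}.
\]

\begin{theorem}\label{thm:stage}
Let Assumptions \ref{as:loss}--\ref{as:noise} hold, and run Algorithm~\ref{alg} with
\begin{equation}\label{eq:params}
\eta=\frac{\alpha}{\tau\sqrt n},\qquad
\gamma=\frac{\sqrt n}{2\alpha L},\qquad
0<\alpha\le\min\Big\{\frac1{12\sqrt3\,\kappa\sqrt{\kappa L}},\ \frac{\sqrt n}{50L}\Big\},\qquad
\tau\ge1.5\,\beta\,\frac{s\sigma^2}{c}.
\end{equation}
Then, for every initial model and every $R\ge1$,
\begin{equation}\label{eq:main}
\E[\gap_n(\w^R)]\le\frac{\E[\gap_n(\w^0)]}{e^{R/(3\kappa)}-1}+0.99\,V_{ns}.
\end{equation}
In particular, if $\w^0$ attains the statistical accuracy of $L_m$ with $m\le n\le2m$, then $\w^R$ attains the statistical accuracy of $L_n$ for every $R\ge12\kappa\ln6$.
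\end{theorem}

The formulas for $\eta$ and $\gamma$ and the number of rounds are those of the original Theorem~1. Every $\alpha$ allowed there is allowed here. Indeed, our first restriction is the first of the original five, and the second of those five gives
\[
\alpha\le\frac{\sqrt n}{12\sqrt{2(3\kappa^2+2)(2\mu+1)\kappa L}}\le\frac{\sqrt n}{12\sqrt{20}\,L}<\frac{\sqrt n}{50L}.
\]
The original number of local updates is $1.5s\sigma^2/c$, so we obtain it unchanged when $L\ge1+\ln\kappa$. This condition holds whenever $\mu\ge1$. It can also be met for any loss by taking a larger Lipschitz bound $L$, with $\kappa$ enlarged accordingly. For general $\mu$ and $L$, however, the factor $\beta$ cannot be removed.

\begin{prop}\label{prop:sharp}
Let $0<\mu\le L$, let $R\ge\kappa$ be an integer, and let $0<K<(1+\ln\kappa)/(44L)$. There is an instance satisfying Assumptions \ref{as:loss}--\ref{as:noise} on which Algorithm~\ref{alg}, run from the common minimizer of all the risks with $\tau=Ks\sigma^2/c$ and the stepsizes in \eqref{eq:params}, has $\E[\gap_n(\w^R)]>V_{ns}$.
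\end{prop}

Taking $K=1.5$ shows that the printed statement fails for $L<(1+\ln\kappa)/66$. The problem lies in the bound quoted in Appendix~B of \citet{flanp}, whose leading noise term $\sigma^2/(4n\tau)$ has no curvature in its denominator. In the remaining range $(1+\ln\kappa)/66\le L<1+\ln\kappa$, our $\tau$ is within a factor $66$ of the printed one, and we do not decide whether the printed constant suffices.

\subsection{Wall-Clock Time Analysis}

Take $R=\lceil12\kappa\ln6\rceil$ and $\tau=\lceil1.5\beta s\sigma^2/c\rceil$ in every stage. The original analysis treats the first stage as warm-started like the others. We do so too, by assuming that its initial suboptimality is at most $8V_{n_0s}$; Remark~\ref{rem:cold} covers an arbitrary start. By Theorem~\ref{thm:stage} and induction over the stages, \FLANP{} attains the statistical accuracy of $L_N$ in time
\[
T_{\FLANP}=R\,\tau\sum_{n\in\mathcal S}T_n.
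\]
The benchmark runs \GATE{} on all $N$ nodes from a model with constant suboptimality $\Delta_0>V_{Ns}$. As in \citet{flanp}, its runtime is defined as the cost of the schedule prescribed there, to which we apply the same factor $\beta$:
\[
T_{\GATE}=R'\,\tau'\,T_N,\qquad
R'=\big\lceil6\kappa\ln(5\Delta_0Ns/c)\big\rceil,\qquad
\tau'=\big\lceil1.25\beta s\sigma^2/c\big\rceil.
\]
The next proposition confirms that $R'$ has the right order.

\begin{prop}\label{prop:bench}
Under the hypotheses of Theorem~\ref{thm:stage} with $n=N$, \GATE{} attains the statistical accuracy of $L_N$ after $\lceil3\kappa\ln(1+100\Delta_0/V_{Ns})\rceil$ rounds. On some instances it needs at least $(\kappa/2)\ln(\Delta_0/V_{Ns})$ rounds.
\end{prop}

\begin{theorem}\label{thm:gain}
Let $T_1\le\dots\le T_N$ be the sorted values of $N$ independent exponential random variables of rate $\lambda$. For all $0<\mu\le L$ and $1\le n_0\le N$,
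\[
\frac{\E[T_{\FLANP}]}{\E[T_{\GATE}]}\le3\,\frac{R\,\tau}{R'\tau'}\le\frac{23}{\ln(5\Delta_0Ns/c)}=\cO\Big(\frac1{\log(Ns)}\Big).
\]
If $N/n_0$ is a power of two, the factor $3$ can be replaced by $2$.
\end{theorem}

The original proof treats powers of two and obtains the factor $2+1/N$. The order of the speedup does not depend on our correction: if the benchmark keeps its uncorrected $\tau'$, the bound grows by a factor of at most $\lceil\beta\rceil$, which depends on neither $N$ nor $s$.

\begin{remark}\label{rem:cold}
By the lower bound in Proposition~\ref{prop:bench}, no fixed number of rounds suffices for a first stage started at an arbitrary $\w^0$. By \eqref{eq:main}, $R_0=\lceil3\kappa\ln(1+100\,\gap_{n_0}(\w^0)/V_{n_0s})\rceil$ rounds do suffice. By \eqref{eq:order} below, they add at most $2R_0n_0/(R'N)$ to the ratio in Theorem~\ref{thm:gain}. For constant initial suboptimality, the order of the speedup is thus unchanged as long as $n_0\log(2n_0s)=\cO(N)$.
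\end{remark}

\begin{thebibliography}{99}

\bibitem[Beretta et~al.(2026)]{beretta}
Beretta, G., Cesari, T., Colomboni, R., and Paudice, A. (2026).
New bounds for the last iterate of the stochastic subgradient method. \emph{arXiv:2606.24879}.

\bibitem[Dai and Yan(2026)]{dai}
Dai, S. and Yan, M. (2026).
Federated optimization under averaged strong convexity assumption. \emph{arXiv:2611.39302}.

\bibitem[Haddadpour et~al.(2020)]{fedgate}
Haddadpour, F., Kamani, M.~M., Mokhtari, A., and Mahdavi, M. (2020).
Federated learning with compression: Unified analysis and sharp guarantees. \emph{arXiv:2007.01154}.

\bibitem[Harvey et~al.(2019)]{harvey}
Harvey, N.~J.~A., Liaw, C., Plan, Y., and Randhawa, S. (2019).
Tight analyses for non-smooth stochastic gradient descent. In \emph{COLT}.

\bibitem[Karimireddy et~al.(2020)]{scaffold}
Karimireddy, S.~P., Kale, S., Mohri, M., Reddi, S.~J., Stich, S.~U., and Suresh, A.~T. (2020).
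SCAFFOLD: Stochastic controlled averaging for federated learning. In \emph{ICML}.

\bibitem[Liu and Zhou(2024)]{liu}
Liu, Z. and Zhou, Z. (2024).
Revisiting the last-iterate convergence of stochastic gradient methods. In \emph{ICLR}.

\bibitem[Mangold et~al.(2025)]{mangold}
Mangold, P., Durmus, A., Dieuleveut, A., and Moulines, E. (2025).
Scaffold with stochastic gradients: New analysis with linear speed-up. In \emph{ICML}.

\bibitem[Mokhtari et~al.(2016)]{mokhtari2016}
Mokhtari, A., Daneshmand, H., Lucchi, A., Hofmann, T., and Ribeiro, A. (2016).
Adaptive Newton method for empirical risk minimization to statistical accuracy. In \emph{NeurIPS}.

\bibitem[Mokhtari and Ribeiro(2017)]{mokhtari2017}
Mokhtari, A. and Ribeiro, A. (2017).
First-order adaptive sample size methods to reduce complexity of empirical risk minimization. In \emph{NeurIPS}.

\bibitem[Reisizadeh et~al.(2020)]{flanp}
Reisizadeh, A., Tziotis, I., Hassani, H., Mokhtari, A., and Pedarsani, R. (2020).
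Straggler-resilient federated learning: Leveraging the interplay between statistical accuracy and system heterogeneity. \emph{arXiv:2012.14453}.

\bibitem[R\'enyi(1953)]{renyi}
R\'enyi, A. (1953).
On the theory of order statistics. \emph{Acta Mathematica Academiae Scientiarum Hungaricae}, 4:191--231.

\bibitem[Stich(2019)]{stich}
Stich, S.~U. (2019).
Local SGD converges fast and communicates little. In \emph{ICLR}.

\bibitem[Tovmasyan et~al.(2026)]{tovmasyan}
Tovmasyan, Z., Hanzely, S., Shulgin, E., Richt\'arik, P., and Stich, S.~U. (2026).
SCAFFOLD under Hessian similarity: Sharp convergence rates. \emph{arXiv:2610.35663}.

\bibitem[Tziotis et~al.(2023)]{tziotis}
Tziotis, I., Shen, Z., Pedarsani, R., Hassani, H., and Mokhtari, A. (2023).
Straggler-resilient personalized federated learning. \emph{Transactions on Machine Learning Research}.

\bibitem[Woodworth et~al.(2020)]{woodworth}
Woodworth, B., Patel, K.~K., and Srebro, N. (2020).
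Minibatch vs local SGD for heterogeneous distributed learning. In \emph{NeurIPS}.

\bibitem[Zamani and Glineur(2025)]{zamani}
Zamani, M. and Glineur, F. (2025).
Exact convergence rate of the last iterate in subgradient methods. \emph{SIAM Journal on Optimization}, 35(3):2182--2201.

\end{thebibliography}

\appendix

\section{Proof of Proposition \ref{prop:warm}}

By \eqref{eq:est}, $|L_n-L_m|\le V_{ns}+V_{ms}$ everywhere. Hence
\[
\gap_n(\w)\le L_m(\w)-L_m(\w_n^*)+2(V_{ns}+V_{ms})\le\gap_m(\w)+2(V_{ns}+V_{ms}).
\]
Take expectations and use $V_{ms}\le2V_{ns}$. \qed

\section{Proof of Theorem \ref{thm:stage}}

Write $f=L_n$, $V=V_{ns}$ and $u=\sigma/(L\sqrt{n\tau})$. The choices \eqref{eq:params} give
\begin{equation}\label{eq:small}
\eta\gamma\tau=\frac1{2L},\qquad \eta\tau L\le\frac1{50},\qquad L\alpha^2\le\frac1{432\kappa^3},\qquad L^2u^2\le\frac{2V}{3\beta}.
\end{equation}
We may assume $\E[\gap_n(\w^0)]<\infty$. Then all iterates are square integrable, by Assumptions \ref{as:loss} and \ref{as:noise}.

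For a family of random vectors $\x_1,\dots,\x_n$ we use the norm $\rms{\x_i}=(\frac1n\sum_i\E\|\x_i\|^2)^{1/2}$. A single random vector $\y$ is regarded as a constant family. By Pythagoras' theorem,
\begin{equation}\label{eq:pyth}
\rms{\x_i-\y}^2=\rms{\x_i-\bar\x}^2+\rms{\bar\x-\y}^2.
\end{equation}
Within a round we drop the index $r$ from local quantities. The gradient errors are orthogonal by Assumption~\ref{as:noise}, so for $k\le\tau$,
\begin{equation}\label{eq:noise}
\Rms{\sum_{j<k}\xi_i^j}\le\sigma\sqrt\tau=\tau\sqrt n\,Lu,
\qquad
\Rms{\sum_{j<k}\bar\xi^j}\le\sigma\sqrt{\tau/n}=\tau Lu.
\end{equation}

We first show that the nodes stay close to each other, wherever the global model is.

\begin{lemma}\label{lem:spread}
The disagreement $C=\max_{r<R,\,k\le\tau}\rms{\w_i^{k,r}-\bar\w^{k,r}}$ is at most $4\alpha\sqrt V$.
\end{lemma}

\begin{proof}
Put $A=LC+\sqrt n\,(\sqrt V+Lu)$. In any round,
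\[
g_i^j-\gr F(\bar\w^j)=\big[\gr L^i(\w_i^j)-\gr L^i(\bar\w^j)\big]+\big[\gr L^i(\bar\w^j)-\gr F(\bar\w^j)\big]+\xi_i^j.
\]
The two brackets have norms at most $LC$ and $\sqrt{V_s}=\sqrt{nV}$. By \eqref{eq:pyth} and \eqref{eq:noise}, for $k\le\tau$,
\[
\Rms{\sum_{j<k}(g_i^j-\bar g^j)}\le\Rms{\sum_{j<k}\big(g_i^j-\gr F(\bar\w^j)\big)}\le\tau A.
\]
The case $k=\tau$, together with \eqref{eq:closed} and $\delta_i^0=0$, shows that $\rms{\delta_i^r}\le A$ in every round. Since $\w_i^k-\bar\w^k=\eta k\delta_i^r-\eta\sum_{j<k}(g_i^j-\bar g^j)$, we obtain
\[
C\le2\eta\tau A\le\frac C{25}+2\alpha\big(1+\sqrt{2/3}\big)\sqrt V\le\frac C{25}+3.8\,\alpha\sqrt V.
\]
Solving for $C$ proves the claim.
\end{proof}

Next we show that a whole round behaves like one SGD step.

\begin{lemma}\label{lem:round}
Let $\nu=\frac23L(u^2+C^2)$. If $r<R$ and $\y$ is square integrable and determined before round $r$, then
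\[
\E\big[f(\w^{r+1})+L\|\w^{r+1}-\y\|^2\big]\le\E\big[f(\y)+L\|\w^r-\y\|^2\big]+\nu.
\]
\end{lemma}

\begin{proof}
Write $\w=\w^r$, $\w^+=\w^{r+1}$, $S=\rms{\w^+-\w}$ and $M=\max_{k\le\tau}\rms{\bar\w^k-\w}$. For any $\x$, smoothness bounds $L^i(\w^+)$ from above and convexity bounds $L^i(\y)$ from below, giving
\begin{equation}\label{eq:three}
L^i(\w^+)-L^i(\y)\le\langle\gr L^i(\x),\w^+-\y\rangle+\frac L2\|\w^+-\x\|^2.
\end{equation}
Put $\x=\w_i^k$ and average over $i\le n$ and $k<\tau$. By \eqref{eq:closed} and \eqref{eq:small}, the gradients average to $2L(\w-\w^+)-\xi$, where $\xi=\frac1\tau\sum_{k<\tau}\bar\xi^k$. The three resulting terms satisfy
\begin{align*}
2\langle\w-\w^+,\w^+-\y\rangle&=\|\w-\y\|^2-\|\w^+-\y\|^2-\|\w^+-\w\|^2,\\
-\E\langle\xi,\w^+-\y\rangle&=-\E\langle\xi,\w^+-\w\rangle\le LuS,\\
\rms{\w^+-\w_i^k}^2&\le(S+M)^2+C^2.
\end{align*}
The second line uses \eqref{eq:noise} and the fact that $\w-\y$ is determined before the round. The third uses \eqref{eq:pyth}. So the claimed inequality holds with $LQ$ in place of $\nu$, where
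\[
Q=-S^2+uS+\tfrac12(S+M)^2+\tfrac12C^2.
\]

It remains to bound $M$. Since $\rms{\w_i^j-\w}\le M+C$, smoothness and \eqref{eq:noise} give, for $k\le\tau$,
\[
\Rms{\sum_{j<k}\big(\bar g^j-\gr f(\w)\big)}\le\tau L(M+C+u).
\]
As $\sum_{j<\tau}\bar g^j=2L\tau(\w-\w^+)$, the case $k=\tau$ yields $\rms{\gr f(\w)}\le L(2S+M+C+u)$. Applying both estimates to $\bar\w^k-\w=-\eta\sum_{j<k}\bar g^j$, we find
\[
M\le2\eta\tau L\,(S+M+C+u)\le\tfrac1{25}(S+M+C+u).
\]
Thus $S+M\le(25S+C+u)/24$, and by the Cauchy--Schwarz inequality
\[
(S+M)^2\le\tfrac{27}{576}\,(25S^2+C^2+u^2)\le\tfrac65S^2+\tfrac1{20}(C^2+u^2).
\]
Together with $uS\le\frac25S^2+\frac58u^2$, this gives $Q\le\frac{13}{20}u^2+\frac{21}{40}C^2\le\nu/L$.
\end{proof}

We now sum Lemma~\ref{lem:round} along reference points that move from $\w_n^*$ to $\w^R$, following \citet{zamani} and \citet{liu}. Let $q=1+1/(2\kappa)$, and for $0\le r<R$ let
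\[
\theta_r=\frac{q-1}{q^{R-r}-1}\in(0,1],\qquad
\y_0=\w_n^*,\qquad
\y_{r+1}=(1-\theta_r)\y_r+\theta_r\w^{r+1}.
\]
Then $\y_r$ is determined before round $r$, and $\y_R=\w^R$ because $\theta_{R-1}=1$. Also $\theta_{r+1}(1-\theta_r)=q\theta_r$ for $r\le R-2$. Set $\theta_R=0$. Strong convexity and this identity give, respectively,
\begin{align*}
f(\y_{r+1})&\le(1-\theta_r)f(\y_r)+\theta_rf(\w^{r+1})-\tfrac\mu2\,\theta_r(1-\theta_r)\|\w^{r+1}-\y_r\|^2,\\
L\theta_{r+1}\|\w^{r+1}-\y_{r+1}\|^2&=\big(L+\tfrac\mu2\big)\,\theta_r(1-\theta_r)\|\w^{r+1}-\y_r\|^2,
\end{align*}
where both sides of the second line vanish for $r=R-1$. Let $\Phi_r=\E[f(\y_r)+L\theta_r\|\w^r-\y_r\|^2]$. Adding the two lines and applying Lemma~\ref{lem:round}, we get
\[
\Phi_{r+1}\le(1-\theta_r)\E[f(\y_r)]+\theta_r\E\big[f(\w^{r+1})+L\|\w^{r+1}-\y_r\|^2\big]\le\Phi_r+\theta_r\nu.
\]
Sum over $r$. Since $L(q-1)=\mu/2$ and $\frac\mu2\|\w^0-\w_n^*\|^2\le\gap_n(\w^0)$, the result is
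\begin{equation}\label{eq:sum}
\E[\gap_n(\w^R)]\le\frac{\E[\gap_n(\w^0)]}{q^R-1}+\nu\sum_{r<R}\theta_r.
\end{equation}

Finally we evaluate the constants. Bernoulli's inequality gives $q^{3\kappa}\ge(3/2)^3>e$. For $r\le R-2$ we have $\theta_r\le-\ln(1-\theta_r)=\ln\frac{\theta_{r+1}}{q\theta_r}$, so
\[
\sum_{r<R}\theta_r\le1+\ln\frac{q^R-1}{(q-1)q^{R-1}}\le1+\ln(2\kappa+1)\le2.1\,(1+\ln\kappa).
\]
By \eqref{eq:small}, Lemma~\ref{lem:spread} and the definition of $\beta$,
\[
\nu\le\frac23\Big(\frac{2V}{3\beta L}+\frac V{27\kappa^3}\Big)\le\frac{38}{81}\cdot\frac V{1+\ln\kappa}.
\]
Since $2.1\cdot38/81<0.99$, inequality \eqref{eq:sum} implies \eqref{eq:main}. For a warm start and $R\ge12\kappa\ln6$, Proposition~\ref{prop:warm} bounds the right side of \eqref{eq:main} by $8V/(6^4-1)+0.99V<V$. \qed

\section{Proof of Proposition \ref{prop:sharp}}

In dimension $d=R$, let $\ell(\w,z)=\frac12\sum_ka_kw_k^2$ with $a_k=\max\{L/k,\mu\}$. All the risks coincide, so Assumptions \ref{as:loss} and \ref{as:data} hold. Take $\sigma^2=c/(Ks)$, so that $\tau=1$. The stochastic gradient at $\w$ is the exact gradient with independent $\mathcal N(0,\sigma^2)$ noise added in the last coordinate where $\w$ vanishes, or in the first coordinate if there is none. This satisfies Assumption~\ref{as:noise}.

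By \eqref{eq:closed}, a round is an SGD step of size $1/(2L)$ with noise variance $\sigma^2/n=V_{ns}/K$. Start at $\w^0=0$. Almost surely, coordinate $k$ stays zero until round $R-k$, receives noise in that round only, and is then multiplied $k-1$ times by $1-a_k/(2L)$. We have $(1-\frac1{2k})^{2k-2}\ge1/e$ and $\sum_{k\le\kappa}1/k\ge\max\{1,\ln\kappa\}$. Therefore
\[
\E[\gap_n(\w^R)]\ge\sum_{k\le\kappa}\frac L{2k}\Big(1-\frac1{2k}\Big)^{2k-2}\frac{V_{ns}}{4L^2K}
\ge\frac{1+\ln\kappa}{16e\,LK}\,V_{ns}>V_{ns},
\]
because $16e<44$. \qed

\medskip
Stopping at the first accurate model does not rescue the printed parameters. Take $d=1$, $\mu=L$, $\ell=Lw^2/2$, $K=1.5$, $\tau=1$ and Gaussian noise, and start with suboptimality $2V_{ns}$. Given the past, each new iterate is Gaussian with variance $V_{ns}/(6L^2)$. It lands in the accurate region $|w|\le\sqrt{2V_{ns}/L}$ with probability at most $3\sqrt L$. The chance that any of the $\lceil12\ln6\rceil=22$ rounds succeeds thus tends to zero with $L$.

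\section{Proof of Proposition \ref{prop:bench}}

The upper bound follows from \eqref{eq:main}. For the lower bound, take $\ell(w,z)=\mu w^2/2$ on $\mathbb R$, exact gradients and $w^0>0$. The tracking variables vanish and the local iterates of round $r$ lie in $[0,w^r]$. By \eqref{eq:closed}, $w^{r+1}\ge(1-\frac1{2\kappa})w^r\ge e^{-1/\kappa}w^r$. Hence $\gap_N(w^r)\ge e^{-2r/\kappa}\Delta_0$, which exceeds $V_{Ns}$ for $r<(\kappa/2)\ln(\Delta_0/V_{Ns})$. \qed

\section{Proof of Theorem \ref{thm:gain}}

Put $T_0=0$. By memorylessness, $T_k-T_{k-1}$ is distributed as the minimum of $N-k+1$ independent exponential variables of rate $\lambda$, so its mean is $1/(\lambda(N-k+1))$ \citep{renyi}. These means increase with $k$, and $\E[T_n]/n$ is the average of the first $n$ of them. Hence
\begin{equation}\label{eq:order}
\E[T_n]\le\frac nN\,\E[T_N].
\end{equation}
The stage sizes below $N$ form a doubling sequence. Their sum is at most $2N$, and at most $N$ if $N/n_0$ is a power of two. Adding the last stage, we get $\sum_{n\in\mathcal S}\E[T_n]\le3\,\E[T_N]$, with $2$ in place of $3$ in the latter case. This is the first inequality of the theorem. The second follows from $R\le23\kappa$, $\tau\le2\tau'$ and $R'\ge6\kappa\ln(5\Delta_0Ns/c)$. \qed

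\end{document}
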